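# Weighted Signed-Rank Variable Selection in Ultra-High Dimension Without Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** Data with very many predictors tend to contain high-leverage points, yet oracle theorems for high-dimensional rank regression assume light-tailed predictors. We prove an oracle property that requires no moment of the predictors or of the errors. The errors must have independent symmetric signs. Sparse linear combinations of the predictors must obey known upper and lower quantile bounds, the lower one among observations with bounded errors. Suppose that at most a small multiple of $n/\log(nd)$ of the $d$ predictors are active. A combinatorial search over smoothed, randomly weighted Wilcoxon signed-rank fits then recovers the model once the nonzero coefficients exceed a multiple of $\sqrt{\log(nd)/n}$. Gaussian data already require this order when $d\ge n$. Studentized contrasts are asymptotically normal if, in addition, $o(n/\log n)$ predictors are active and the errors do not degenerate at zero. For i.i.d. data whose predictors have bounded variances, we give an adaptive Lasso version that solves only convex programs. It has the oracle property at the same orders of signal and sparsity when $\log d$ is at least a power of $n$, and loses at most a logarithmic factor otherwise.

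**Keywords** Oracle property • Wilcoxon estimation • High-leverage points • Heavy-tailed predictors • Adaptive Lasso

## 1 Introduction

A variable selection method has the oracle property (Fan and Li 2001; Zou 2006) if it finds the zero coefficients and estimates the others as though the model were known. Rank-based methods with this property were given by Johnson and Peng (2008) and Wang and Li (2009). Abebe and Bindele (2016) proposed a weighted signed-rank Lasso aimed at both outlying responses and high-leverage points. Their oracle theorem, Theorem 2.2, concerns a fixed number of predictors. It assumes i.i.d. errors with a smooth symmetric unimodal density, and a moment of order above one for both errors and predictors. They leave the ultra-high dimensional case open.

High-dimensional oracle results for Wilcoxon criteria were later obtained by Wang et al. (2020) and Zhou et al. (2024), for light-tailed predictors. Tu et al. (2026) proved asymptotic normality for general scores with $p$ sub-Gaussian predictors when $p^3\log^3n=o(n)$. For other losses, iterated reweighting of the penalty gives oracle results at essentially minimal signal strength (Zhang 2013; Fan et al. 2018; Tan et al. 2022), under light tails or upper bounds on sparse sample eigenvalues. Loh (2017) allows heavy-tailed predictors if a fixed weight function makes them sub-Gaussian. Oliveira (2016) and Lecué and Mendelson (2017) work under weak moment conditions, but their results concern estimation error or noiseless recovery.

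To our knowledge, no oracle theorem at the minimal signal strength covers the leverage problem that motivated the weighted signed-rank method. There are two obstacles. With exponentially many heavy-tailed predictors, every observation may be a leverage point for some of them, so the weights have to depend on the submodel. In addition, selection at the minimal signal strength calls for coordinatewise error bounds, which Euclidean bounds do not supply. We meet the first obstacle with weights defined by a semidefinite program. We meet the second with auxiliary random weights, which make each fit an odd Lipschitz function of a uniform random vector.

Consider the model
$$y_i=x_i'\beta_0+e_i,\qquad 1\le i\le n, \tag{1.1}$$
with $n\ge3$ and $\beta_0\in\mathbb R^d$. Let $S$ be the support of $\beta_0$, and put $p_0=|S|$ and $L=\log(nd)$. The design matrix is $X$, its columns are $X_j$, and $x_{iT}$ is the restriction of $x_i$ to a set $T$ of coordinates. We write $\|\cdot\|$ for the Euclidean and operator norms.

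For residuals $z\in\mathbb R^n$ and weights $V\in[0,1]^n$, define the dispersion
$$D(z,V)=\frac1{4n}\sum_{i,l=1}^nV_iV_l\{\rho(z_i+z_l)+\rho(z_i-z_l)\},\qquad \rho(a)=\sqrt{1+a^2}. \tag{1.2}$$
It is convex in $z$. With $\rho(a)=|a|$ and unit weights it would equal the Wilcoxon signed-rank norm $n^{-1}\sum_i(i-\frac12)|z|_{(i)}$.

Fix $K\ge1$. For a submodel $T$, let $\omega(T)$ maximize $\sum_i\omega_i$ subject to
$$0\le\omega_i\le 1\{\|x_{iT}\|^2\le2K^2|T|\},\qquad \sum_{i=1}^n\omega_ix_{iT}x_{iT}'\preceq2K^2nI, \tag{1.3}$$
with ties broken by least Euclidean norm. The leverage weights are $w_i(T)=1\{\omega_i(T)\ge1/2\}$. Draw $W_1,\dots,W_n$ independently and uniformly from $[0,1]$, independently of the data, and set
$$\hat\beta(T)\in\underset{\operatorname{supp}\beta\subset T}{\operatorname{Argmin}}\ D\big(y-X\beta,\ (w_i(T)W_i)_{i\le n}\big). \tag{1.4}$$
The oracle estimator is $\hat\beta(S)$.

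Given an integer $s\ge1$ and a threshold $\tau$, call a set $A$ with $|A|\le s$ *complete* if
$$\sum_{j\in B}|\hat\beta_j(A\cup B)|\le\tau|B|\quad\text{for every } B \text{ disjoint from } A \text{ with } |B|\le s. \tag{1.5}$$
Let $\hat S$ be a complete set of smallest size, or the empty set if there is none. Our estimator is $\hat\beta_n=\hat\beta(\hat S)$. Section 3 gives an adaptive Lasso alternative to this search.

**Remark 1.1.** Pairwise weights in rank dispersions go back to Sievers (1983), and smoothed Wilcoxon criteria were studied by Zhou et al. (2024). Random weights were used for resampling by Jin et al. (2001). Lei et al. (2018) analyzed M-estimators as smooth functions of errors that are themselves smooth functions of Gaussian variables. Here the random weights supply that structure, so the error law need not.

## 2 Asymptotics

Write $t_i=|e_i|$ and fix $\alpha\in(0,1]$. We use the following assumptions.

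$(I_1)$ $e_i=\varepsilon_it_i$, where the $\varepsilon_i$ are independent uniform signs, independent of $(X,t)$.

$(I_2)$ For every unit vector $u$ with at most $2s$ nonzero entries,
$$\#\{i:|x_i'u|\ge1/K,\ t_i\le K\}\ge\alpha n,\qquad \#\{i:|x_i'u|>K\}\le\alpha n/200 .$$

The pairs $(x_i,t_i)$ may be deterministic or dependent, and $t_i$ may depend on $x_i$. By Lemma A.1, $(I_2)$ holds with high probability when $sL/n$ is small and the following population version holds.

$(I_2')$ The pairs $(x_i,t_i)$ are i.i.d., and for every unit vector $u$,
$$P(|x_1'u|\ge1/K,\ t_1\le K)\ge2\alpha,\qquad P(|x_1'u|>K)\le\alpha/400 .$$

All constants $c$ and $C$, with or without subscripts, are positive and depend only on $K$ and $\alpha$.

### 2.1 Consistency and Asymptotic Normality

**Theorem 2.1.** *There are constants $c_*,C_*$ with the following property. Assume $(I_1)$ and*
$$p_0\le s\le c_*n/L,\qquad \tau\ge C_*\sqrt{L/n},\qquad \min_{j\in S}|\beta_{0j}|>2\tau. \tag{2.1}$$
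*Then, conditionally on any $(X,t)$ satisfying $(I_2)$, with probability at least $1-5/(nd)$,*
$$\hat S=S,\qquad\hat\beta_n=\hat\beta(S),\qquad\|\hat\beta_n-\beta_0\|_\infty\le C_*\sqrt{L/n}.$$

The proofs of all theorems are in the Appendix.

**Remark 2.1.** The order of the signal condition is optimal for $d\ge n$ and $p_0\le d/2$, by a standard argument (Wainwright 2009). Independent standard normal predictors and errors satisfy $(I_1)$ and $(I_2')$ with $K=4$ and $\alpha=1/4$. Fix $p_0-1$ coefficients and place one more, of size $b$, in one of the remaining $M=d-p_0+1\ge16$ positions. The pairwise Kullback–Leibler divergences equal $nb^2$. By Fano's inequality, every selector fails with probability at least $1/2$ for some position if $b^2\le(\log M)/(4n)$.

A normal limit also requires that the errors not collapse to zero.

$(I_3)$ For every unit vector $u$ supported on $S$, $\ \#\{i:|x_i'u|\ge1/K,\ 1/K\le t_i\le K\}\ge\alpha n$.

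Let $\psi=\rho'$ and $\kappa(a,b)=\{\psi(a+b)+\psi(a-b)\}/2$, with partial derivatives $\kappa_1$ and $\kappa_2$. With $w_i=w_i(S)$, define the smoothed signed ranks and their slopes by
$$r_i(z)=\frac1n\sum_lw_l\kappa(z_i,z_l),\qquad h_i(z)=\frac1n\sum_lw_l\kappa_1(z_i,z_l).$$
Put
$$H(z)=\sum_iw_ih_i(z)x_{iS}x_{iS}',\qquad \Gamma(z)=\sum_iw_ir_i(z)^2x_{iS}x_{iS}' .$$
Let $\hat H$ and $\hat\Gamma$ be their values at $z=y-X\hat\beta_n$. They can be computed from the data on the event $\hat S=S$. In the main result, everything except $K$ and $\alpha$ may vary with $n$.

**Theorem 2.2.** *Assume $(I_1)$ and (2.1), and let $(I_2)$ and $(I_3)$ hold with probability tending to one. Suppose $p_0\ge1$ and $p_0\log n/n\to0$. Then $P(\operatorname{supp}\hat\beta_n=S)\to1$. For every deterministic sequence of unit vectors $a\in\mathbb R^S$,*
$$a'(\hat\beta_{nS}-\beta_{0S})=2a'H(e)^{-1}\sum_{i=1}^nw_iW_ir_i(e)x_{iS}+o_P(n^{-1/2}) \tag{2.2}$$
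*and*
$$\frac{a'(\hat\beta_{nS}-\beta_{0S})}{\hat\sigma}\xrightarrow{\mathscr D}N(0,1),\qquad\hat\sigma^2=\tfrac43\,a'\hat H^{-1}\hat\Gamma\hat H^{-1}a .$$
*Moreover, $c\le n\hat\sigma^2\le C$ with probability tending to one.*

**Remark 2.2.** The factor $4/3$ is due to the random weights. By (2.2), averaging $\hat\beta(\hat S)$ over a fixed number $M$ of independent draws of $W$, with $\hat S$ held fixed, reduces it to $1+1/(3M)$.

One may also use $\hat S$ to tune the estimator of Abebe and Bindele (2016), taking $\lambda_j=0$ on $\hat S$ and $\lambda_j=\infty$ elsewhere. For every score and weight function, that estimator then equals its own oracle version with the probability given in Theorem 2.1. It therefore inherits any limit law that the oracle version has.

**Remark 2.3.** Symmetry can be dropped if the errors are i.i.d. and independent of $X$. The differences $(y_{2i}-y_{2i-1},\,x_{2i}-x_{2i-1})$ follow (1.1) without an intercept and satisfy $(I_1)$. The theorems apply to the slopes whenever the differences satisfy the remaining assumptions.

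## 3 Some Practical Considerations

### 3.1 Choice of the Tuning Parameters

The choices $s=\lfloor c_*n/L\rfloor$ and $\tau=C_*\sqrt{L/n}$ require bounds for $K$ and $\alpha$, but no knowledge of $p_0$.

In fixed dimension even these bounds are unnecessary for selection. Let $\beta_0$ be fixed. Let the data be i.i.d. from a fixed law satisfying $(I_1)$, with $P(x_1'u=0)<1$ for all $u\ne0$. This includes the setting of Abebe and Bindele (2016). The open sets
$$\{u:P(|x_1'u|>1/K,\ t_1<K)>1/K\}$$
increase with $K$ and cover the unit sphere, so one of them contains it. This gives the first part of $(I_2')$ for some $\alpha$, and enlarging $K$ gives the second. The proofs show that $C_*$ and $1/c_*$ grow polynomially in $K$ and $1/\alpha$. Hence $K=\log n$, $s=d$ and $\tau=n^{-1/4}$ give $P(\hat S=S)\to1$ for every such law.

### 3.2 Computational Algorithm

The search in (1.5) takes exponential time. When the predictors have bounded variances, convex programs suffice.

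Split the sample into $R$ blocks of size $m=\lfloor n/R\rfloor$, and start from $A=\emptyset$. Carry out the following steps on each block in turn. Only the current block is used, and $m$ replaces $n$ in (1.2) and (1.3).

1. Compute $V_i=w_i(A)W_i$.
2. For each predictor compute
$$\xi_j=2\Big(\sum_i|x_{ij}|1\{x_{ij}^2>m/L\}-K^2\sqrt{mL}\Big)_+ .$$
3. Set $B_0=A$ and $J=\lceil\log_2(2n)\rceil$. For $k=0,\dots,J-1$, let $\beta^{(k)}$ minimize
$$D(y-X\beta,V)+\sum_{j\notin A}\big(\xi_j+\lambda1\{j\notin B_k\}\big)|\beta_j|, \tag{3.1}$$
and put $B_{k+1}=\{j:|\beta^{(k)}_j|>\tau\}$.
4. Replace $A$ by $B_J$.

Call the final set $\tilde S$, and compute $\hat\beta(\tilde S)$ from the whole sample. Step 3 is the multi-stage relaxation of Zhang (2013), with column-specific penalties in the spirit of Belloni et al. (2012). The outer loop updates the leverage weights as the model is discovered.

**Theorem 3.1.** *Assume $(I_1)$, $(I_2')$, $\max_jEx_{1j}^2\le K^2$ and $p_0\ge1$. There are constants $c,C,C_1,C_2$ such that, if*
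$$R\ge2+\frac{2\log p_0}{\log L},\qquad p_0RL\le cn,\qquad\lambda=C_1\sqrt{mL},\qquad\tau\ge C_2\sqrt{L/m},$$
*and $\min_{j\in S}|\beta_{0j}|>2\tau$, then $P(\tilde S\ne S)\le C/L$. If also $p_0\log n/n\to0$ and $(I_3)$ holds with probability tending to one, the conclusions of Theorem 2.2 hold for $\hat\beta(\tilde S)$.*

**Remark 3.1.** The choice $R=\lceil2+2\log n/\log L\rceil$ does not involve $p_0$. If $\log d\ge n^\gamma$ for a fixed $\gamma>0$, then $R\le3+2/\gamma$, and the signal and sparsity conditions have the same orders as in (2.1). In general $R=O(\log n/\log\log n)$. The signal condition loses a factor $\sqrt R$, and the sparsity condition a factor $R$.

## 4 Examples

In these examples the data are i.i.d., and the errors are symmetric given the predictors. We assume $P(|e_1|\le K_0\mid x_1)\ge\pi_0$ for fixed positive $K_0$ and $\pi_0$.

### 4.1 Predictors with Finite Variance

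Suppose $E(x_1'u)^2$ is bounded above and $E|x_1'u|$ is bounded away from zero, uniformly over unit vectors $u$. The Chebyshev and Paley–Zygmund inequalities give $(I_2')$, so both selectors apply.

Sparse sample eigenvalues need not be bounded in this case. To see this, add to a standard normal row, with probability $1/n$, a spike $\pm\sqrt{np_0}$ in a uniformly chosen active coordinate. The covariance is at most $2I$. Yet the largest eigenvalue of $n^{-1}\sum_ix_{iS}x_{iS}'$ is at least of order $p_0$ with probability bounded away from zero.

### 4.2 Predictors Without Moments

Let $x_1=\zeta Z$, where $Z$ is centered normal with covariance eigenvalues bounded above and away from zero. Let $\zeta>0$ be independent of $Z$, with any fixed law. Then $(I_2')$ holds with constants free of $d$. The multivariate Cauchy law is an example.

By Lemma A.1, $(I_2)$ still holds with high probability after $\alpha n/800$ of the pairs $(x_i,t_i)$ are replaced by arbitrary values. Theorem 2.1 therefore allows a small fixed fraction of arbitrary leverage points, provided $(I_1)$ is preserved.

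## 5 Discussion

Under sign symmetry and the quantile bounds $(I_2)$, heavy tails in the predictors and errors cost only a constant factor in the signal needed for exact selection. They also leave the studentized normal limit intact for models of nearly linear size.

Some restrictions remain. The upper bound in $(I_2)$ must hold uniformly over sparse directions, which excludes independent Cauchy coordinates when $s\to\infty$. Outliers with adversarial signs are not covered. The normal limit in growing dimension is proved for the smoothed Wilcoxon score only. We do not know whether an efficient algorithm can attain Theorem 2.1 without moments, or can avoid the factor $R$ under finite variance. The constants have not been optimized, and no numerical study is reported.

## Appendix

This Appendix contains five lemmas, followed by the proofs of the theorems. Put $U_i=\varepsilon_iW_i$. By $(I_1)$, $U$ is uniform on $[-1,1]^n$ and independent of $(X,t)$. The leverage weights depend on $X$ only.

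### Proofs

**Lemma A.1.** *Assume $(I_2')$ and $sL\le c_*n$, with $c_*$ small enough. With probability at least $1-\exp(-L)$, both counts in $(I_2)$ are within $\alpha n/800$ of their expectations for all the vectors $u$ considered there. In particular, $(I_2)$ holds.*

*Proof.* For a fixed support, each event being counted is a union of two half-spaces in dimension at most $2s$, intersected with a fixed set. Each of the two classes thus picks out at most $d^{2s}(n+1)^{4s+2}\le\exp(CsL)$ subsets of $n$ points. The Vapnik–Chervonenkis inequality (Devroye et al. 1996, Theorem 12.5) bounds the probability of a deviation above $\delta n$ by $8\exp(CsL-n\delta^2/32)$. Take $\delta=\alpha/800$. ∎

The next lemma is a finite form of the Maurey–Nikishin factorization argument (Maurey 1974). A similar minimax argument appears in Steinhardt et al. (2018).

**Lemma A.2.** *Assume $(I_2)$ and $|T|\le2s$. Let $\bar X$ have rows $\bar x_i'=w_i(T)x_{iT}'$. Then*
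$$\|\bar X\|^2\le4K^2n,\qquad\max_i\|\bar x_i\|^2\le2K^2|T|,\qquad\#\{i:w_i(T)=0\}\le\alpha n/4 .$$

*Proof.* The case $T=\emptyset$ is trivial. The first two bounds follow from (1.3), because $w_i\le2\omega_i$.

Let $M=\sum_k\gamma_kv_kv_k'$ be the spectral decomposition of a positive semidefinite matrix on $\mathbb R^T$ with trace one. With independent uniform signs $\sigma_k$, the vector $u=\sum_k\sigma_k\sqrt{\gamma_k}\,v_k$ has norm one. The variable $Z=(x_{iT}'u)^2$ satisfies $EZ=x_{iT}'Mx_{iT}$ and $EZ^2\le3(EZ)^2$. The Paley–Zygmund inequality gives $P(Z>EZ/2)\ge1/12$ when $EZ>0$. Averaging the second bound of $(I_2)$ over $u$, we obtain
$$\#\{i:x_{iT}'Mx_{iT}>2K^2\}\le0.06\,\alpha n. \tag{A.1}$$

Let $\mathcal W$ consist of all $\omega\in[0,1]^n$ that vanish where $\|x_{iT}\|^2>2K^2|T|$ and satisfy $\sum_i(1-\omega_i)\le0.12\,\alpha n$. Apply (A.1) to both $M$ and $I/|T|$. This shows that for each $M$ some $\omega\in\mathcal W$ has $\sum_i\omega_ix_{iT}'Mx_{iT}\le2K^2n$.

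This expression is bilinear on a product of compact convex sets. By the minimax theorem, a single $\omega\in\mathcal W$ works for all $M$, and it is feasible in (1.3). Hence $\sum_i(1-\omega_i(T))\le0.12\,\alpha n$, and at most $0.24\,\alpha n$ coordinates of $\omega(T)$ are below $1/2$. ∎

Fix $t$ and $w\in\{0,1\}^n$. For $q\in\mathbb R^n$ and $U\in[-1,1]^n$, put $V_i=w_i|U_i|$ and $z_i=\operatorname{sgn}(U_i)t_i-q_i$. The gradient of $D(z,V)$ in $z$ has entries
$$\theta_i(q,U)=\frac1n\sum_lV_iV_l\,\kappa(z_i,z_l).$$

**Lemma A.3.**

*(i) We have $|\theta_i|\le w_i$ and $\theta(-q,-U)=-\theta(q,U)$. Also, $\theta_i(0,U)$ is $\operatorname{sgn}(U_i)$ times a function of $(|U_1|,\dots,|U_n|)$.*

*(ii) $\|\theta(q,U)-\theta(\tilde q,\tilde U)\|\le2\|q-\tilde q\|+2\|U-\tilde U\|$.*

*(iii) If $\|q\|_\infty\le\eta$, then $U\mapsto\theta(q,U)-\theta(0,U)$ is $4\eta$-Lipschitz, and $\|\partial_q\theta(q,U)-\partial_q\theta(0,U)\|\le4\eta$.*

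*(iv) If $V_i\ge\alpha/8$ and $|z_i|\le M$ for all $i$ in a set $G$, then for all $v\in\mathbb R^n$,*
$$v'\nabla_z^2D(z,V)\,v\ge(\alpha/8)^2\,\psi'(2M)\,\frac{|G|}n\sum_{i\in G}v_i^2 .$$

*Proof.* The kernel $\kappa$ is odd in its first argument and even in its second. It and its partial derivatives of orders one and two are bounded by one in absolute value. This gives (i).

Regard $V_iV_l\kappa(z_i,z_l)$ as a function of four separate variables $U_i,U_l,q_i,q_l$. In $U_i$ it vanishes at zero and is linear on each side, with slope at most one in absolute value. The same is true in $U_l$, and it is 1-Lipschitz in $q_i$ and in $q_l$. With $\delta_i=|q_i-\tilde q_i|+|U_i-\tilde U_i|$, the change in $\theta_i$ is therefore at most $\delta_i+n^{-1}\sum_l\delta_l$. This proves (ii).

After the value at $q=0$ is subtracted, the slopes in $U_i$ and $U_l$ are at most $2\eta$. This proves the first part of (iii). Next, $-\partial_q\theta$ is the sum of a diagonal matrix with entries $n^{-1}\sum_lV_iV_l\kappa_1(z_i,z_l)$ and a matrix with entries $n^{-1}V_iV_l\kappa_2(z_i,z_l)$. These entries change by at most $2\eta$ and $2\eta/n$ respectively, which proves the second part.

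Finally, the quadratic form in (iv) equals
$$\frac1{4n}\sum_{i,l}V_iV_l\{\psi'(z_i+z_l)(v_i+v_l)^2+\psi'(z_i-z_l)(v_i-v_l)^2\}.$$
Keep only the terms with $i,l\in G$, and use that $\psi'(a)=(1+a^2)^{-3/2}$ decreases in $|a|$. ∎

**Lemma A.4.** *Let $\mathcal G=-\mathcal G$ be a Borel subset of $[-1,1]^n$, and let $f:\mathcal G\to\mathbb R$ be odd and $\Lambda$-Lipschitz. For uniform $U$ and every $\nu>0$,*
$$P\big(U\in\mathcal G,\ |f(U)|>\Lambda\sqrt{2\nu}\big)\le2\exp(-\nu).$$

*Proof.* The function $f^*(u)=\inf_{v\in\mathcal G}\{f(v)+\Lambda\|u-v\|\}$ is a $\Lambda$-Lipschitz extension of $f$. So is $\{f^*(u)-f^*(-u)\}/2$, which is odd and hence has mean zero. Represent $U_i=2\Phi(Z_i)-1$, a 1-Lipschitz function of a standard normal $Z_i$. The Gaussian concentration inequality states that a $\Lambda$-Lipschitz function of a standard normal vector deviates from its mean by more than $r$ with probability at most $2\exp(-r^2/2\Lambda^2)$ (Boucheron et al. 2013, Theorem 5.6). The claim follows. ∎

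**Lemma A.5.** *Fix $(X,t)$ satisfying $(I_2)$. Let $sL\le c_*n$ with $c_*$ small enough, let $|T|\le2s$, and take $w=w(T)$. There is a set $\mathcal G_T=-\mathcal G_T$ with $P(U\notin\mathcal G_T)\le2\exp(-cn)$ on which the following hold.*

*(i) Let $u\in\mathbb R^d$ be a unit vector with at most $2s$ nonzero entries, and let $\Delta\in\mathbb R^T$ have $\|\Delta\|\le1$. At least $\alpha n/4$ indices satisfy*
$$V_i\ge\alpha/8,\qquad|x_i'u|\ge1/K,\qquad|e_i-x_{iT}'\Delta|\le M_0:=K+4K/\sqrt\alpha .$$

*(ii) The function $\Delta\mapsto D(e-\bar X\Delta,V)$ has a unique minimizer $\Delta_T(U)$, and $\|\Delta_T(U)\|\le1$.*

*(iii) The maps $\sqrt n\,\Delta_T(U)$ and $\theta^T(U):=\theta(\bar X\Delta_T(U),U)$ are odd and $C$-Lipschitz.*

*The constants $c$ and $C$ do not change when $c_*$ is decreased.*

*Proof.* By Hoeffding's inequality, at most $\alpha n/4$ of the $|U_i|$ are below $\alpha/8$, except with probability $\exp(-\alpha^2n/32)$. Work on this event. From the first set counted in $(I_2)$, remove the indices with $|U_i|<\alpha/8$, those with $w_i=0$, and those with $|\bar x_i'\Delta|>4K/\sqrt\alpha$. By Lemma A.2, each of the last two groups also has at most $\alpha n/4$ members. This proves (i).

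By (i) and Lemma A.3(iv), the objective in (ii) has Hessian at least $c_0nI$ on the unit ball, where
$$c_0=(\alpha/8)^2(\alpha/4)^2\psi'(2M_0)/K^2 .$$
Let $\mathcal G_T$ be the part of the above event on which $\|\bar X'\theta(0,U)\|\le c_0n/2$. This set is symmetric.

Given $(|U_i|)_{i\le n}$ and a unit vector $u\in\mathbb R^T$, the variable $u'\bar X'\theta(0,U)$ is a linear combination of independent signs. Its squared coefficients sum to at most $4K^2n$. Hoeffding's inequality and a $1/2$-net show that the added requirement fails with probability at most $5^{2s}\exp\{-c_0^2n/(128K^2)\}$. This gives the bound on $P(U\notin\mathcal G_T)$.

On $\mathcal G_T$ the radial derivative of the objective is positive on the unit sphere. Convexity, together with strong convexity in the ball, proves (ii).

Oddness follows from uniqueness and Lemma A.3(i). For $U,\tilde U\in\mathcal G_T$, let $\Delta,\tilde\Delta$ be the minimizers. Both $\bar X'\theta(\bar X\Delta,U)$ and $\bar X'\theta(\bar X\tilde\Delta,\tilde U)$ vanish. Strong convexity and Lemma A.3(ii) therefore give
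$$c_0n\|\Delta-\tilde\Delta\|^2\le(\Delta-\tilde\Delta)'\bar X'\{\theta(\bar X\tilde\Delta,U)-\theta(\bar X\tilde\Delta,\tilde U)\}\le4K\sqrt n\,\|\Delta-\tilde\Delta\|\,\|U-\tilde U\| .$$
Thus $\sqrt n\,\Delta_T$ is $C$-Lipschitz. By Lemmas A.2 and A.3(ii), so is $\theta^T$. ∎

The dispersion does not depend on residuals with zero weight. Hence, if $T\supset S$ and $U\in\mathcal G_T$, then $\hat\beta(T)=\beta_0+\Delta_T(U)$, where $\Delta_T$ is padded with zeros.

**Proof of Theorem 2.1.** Condition on $(X,t)$. There are at most $(d+1)^s\le\exp(sL)$ sets $T\supset S$ with $|T\setminus S|\le s$. For small $c_*$, $U$ lies in all the corresponding $\mathcal G_T$ except with probability $\exp(-L)$.

For $1\le k\le s$, consider the triples $(T,B,a)$ such that $T\supset S$, $|T\setminus S|\le k$, $B\subset T$, $|B|=k$ and $a\in\{-1,1\}^B$. Their number is at most $\{2d(d+1)\}^k\le\exp(2kL)$. For each triple, $\sum_{j\in B}a_j\Delta_{T,j}(U)$ is odd and $C\sqrt{k/n}$-Lipschitz on $\mathcal G_T$. Apply Lemma A.4 with $\nu=3kL$ and sum over the triples and over $k$. Except with a further probability $4\exp(-L)$, all these pairs $(T,B)$ satisfy
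$$\sum_{j\in B}|\hat\beta_j(T)-\beta_{0j}|\le C_*|B|\sqrt{L/n}\le\tau|B| . \tag{A.2}$$

Taking $T=S\cup B$ with $B$ disjoint from $S$ shows that $S$ is complete. Now let $A\ne S$ have $|A|\le|S|$. Then $B=S\setminus A$ is nonempty and $|A\setminus S|\le|B|$, so (A.2) applies with $T=A\cup B$. It gives
$$\sum_{j\in B}|\hat\beta_j(A\cup B)|\ge\sum_{j\in B}|\beta_{0j}|-\tau|B|>\tau|B| .$$
Thus $A$ is not complete, and $\hat S=S$. The sup-norm bound is (A.2) with $T=S$ and $|B|=1$. ∎

**Proof of Theorem 2.2.** Theorem 2.1 gives the selection statement and reduces the rest to a study of $\Delta_S(U)$. Condition on $(X,t)$ satisfying $(I_2)$ and $(I_3)$. All bounds below are uniform over such $(X,t)$.

Write $h_i=h_i(t)$, $r_i=r_i(t)$, $H=H(t)$ and $\Gamma=\Gamma(t)$. By parity, $h_i(e)=h_i$ and $r_i(e)=\varepsilon_ir_i$, so $H(e)=H$ and $\Gamma(e)=\Gamma$. We have
$$\kappa_1(t_i,t_l)\ge\psi'(t_i+t_l),\qquad\kappa(t_i,t_l)\ge t_i\psi'(t_i+t_l).$$
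At least $3\alpha n/4$ of the indices counted in $(I_3)$ have $w_i=1$. It follows that $h_i,r_i\ge c$ for those indices. Together with Lemma A.2, this gives
$$cnI\preceq H\preceq CnI,\qquad cnI\preceq\Gamma\preceq CnI. \tag{A.3}$$

Let $b=4n\bar XH^{-1}a$, so that $\|b\|\le C\sqrt n$ and $\|b\|_\infty\le C\sqrt{p_0}$. Define
$$Q(\Delta,U)=b'\{\theta(\bar X\Delta,U)-\theta(0,U)\}+na'\Delta .$$
Since $\bar X'\theta^S(U)=0$, on $\mathcal G_S$ we have
$$na'\Delta_S(U)=b'\theta(0,U)+Q(\Delta_S(U),U). \tag{A.4}$$

*Step 1: the gradient of $Q$ at zero.* Put
$$\mu_{0i}=\frac1n\sum_lV_l\kappa(t_i,t_l)-\frac{r_i}2,\qquad\mu_{1i}=\frac1n\sum_lV_l\kappa_1(t_i,t_l)-\frac{h_i}2,\qquad\mu_{2i}=\frac1n\sum_lb_lU_l\kappa_2(t_l,t_i).$$
Each is a sum of independent, centered, bounded variables. By Hoeffding's inequality, all three are $O_P(\sqrt{\log n/n})$ uniformly in $i$.

The kernel $\kappa_1$ is even in each argument, $\kappa_2$ is odd in each, and $na=\frac14\sum_ib_ih_i\bar x_i$. Differentiation therefore yields
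$$\nabla_\Delta Q(0,U)=-\sum_i\Big\{\tfrac12b_ih_i(W_i-\tfrac12)+b_iW_i\mu_{1i}+U_i\mu_{2i}\Big\}\bar x_i .$$
The first of the three sums has mean squared norm at most $\sum_ib_i^2\|\bar x_i\|^2\le Cnp_0$. The other two have norm $O_P(\sqrt{n\log n})$, because $\|\bar X\|\le C\sqrt n$.

*Step 2: the remainder.* Let $\eta=(p_0\log n/n)^{1/4}$, which tends to zero. Define
$$\mathcal G=\big\{U\in\mathcal G_S:\ \|\bar X\Delta_S(U)\|_\infty\le\eta,\ \ \|\nabla_\Delta Q(0,U)\|\le\eta n\big\}.$$
This set is symmetric, since $Q(-\Delta,-U)=-Q(\Delta,U)$. Each $\bar x_i'\Delta_S$ is odd and $C\sqrt{p_0/n}$-Lipschitz on $\mathcal G_S$. By Lemma A.4, the first restriction removes probability at most $2n\exp(-c\eta^2n/p_0)\to0$. With Step 1, this shows that $P(U\in\mathcal G)\to1$.

Take $U,\tilde U\in\mathcal G$ with minimizers $\Delta,\tilde\Delta$. The bound $\|\bar X\,\cdot\,\|_\infty\le\eta$ holds on the segment between them. Lemma A.3(iii) gives
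$$|Q(\Delta,U)-Q(\tilde\Delta,U)|\le\big(\eta n+4\eta\|b\|\|\bar X\|\big)\|\Delta-\tilde\Delta\|$$
and
$$|Q(\tilde\Delta,U)-Q(\tilde\Delta,\tilde U)|\le4\eta\|b\|\,\|U-\tilde U\| .$$
By Lemma A.5(iii), $U\mapsto Q(\Delta_S(U),U)$ is odd and $C\eta\sqrt n$-Lipschitz on $\mathcal G$. By Lemma A.4 it is $o_P(\sqrt n)$.

*Step 3: the linear term.* We have $b'\theta(0,U)=\sum_ib_iU_i(r_i/2+\mu_{0i})$. Given $W$, the part involving $\mu_{0i}$ is centered, with variance at most $\|b\|^2\max_i\mu_{0i}^2=O_P(\log n)$. Hence (A.4) yields (2.2).

The sum $(2n)^{-1}\sum_ib_ir_iU_i$ has variance $\frac43a'H^{-1}\Gamma H^{-1}a$, which lies between $c/n$ and $C/n$ by (A.3). Its terms are independent and bounded by $C\sqrt{p_0}/n=o(n^{-1/2})$, so Lindeberg's theorem applies.

Finally, on $\mathcal G$ the residuals with $w_i=1$ are within $\eta$ of the errors. Therefore $\|\hat H-H\|+\|\hat\Gamma-\Gamma\|\le C\eta n$. By (A.3), the ratio of $\hat\sigma^2$ to the above variance tends to one in probability. ∎

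**Proof of Theorem 3.1.** We show that each block reduces the expected number of selection errors by a factor of order $L$. Consider one block. Condition on the earlier blocks, and suppose that the incoming set satisfies $|A\triangle S|\le p_0$.

The lemmas remain valid with $m$ in place of $n$ and $L$ unchanged, since $L\ge\log(md)$. We apply them with $s=\lfloor c_*m/L\rfloor$. By taking $c$ small we can make $p_0/s$ and $p_0L/m$ as small as needed. In particular, $|A|\le2p_0\le s$.

*Step 1: a reference point.* Write $X=X^{\rm lo}+X^{\rm hi}$, where $X^{\rm hi}$ contains the entries with $x_{ij}^2>m/L$. The variables $(L/m)(x^{\rm lo}_{ij})^2$ lie in $[0,1]$, and their sum over $i$ has mean at most $K^2L$. A Chernoff bound and a union bound give $\max_j\|X_j^{\rm lo}\|^2\le4K^2m$, except with probability $\exp(-L)$.

The variable $\|X_j^{\rm hi}\|_1$ has mean at most $K^2\sqrt{mL}$ and variance at most $K^2m$. Hence $E\xi_j^2\le4K^2m$.

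Let $\beta^*=\beta_0+\Delta_A(U)$, which is supported on $T=A\cup S$. The gradient of $\beta\mapsto D(y-X\beta,V)$ at $\beta^*$ is $g=-X'\theta^A(U)$, and it vanishes on $A$. Moreover,
$$|g_j|\le|(X_j^{\rm lo})'\theta^A(U)|+K^2\sqrt{mL}+\xi_j/2 .$$
Choose $C_1\ge2K^2$ and $C_2$ large. By Lemmas A.1, A.4 and A.5, there is an event $\Omega$ of probability at least $1-C\exp(-L)$ on which $(I_2)$ and the bound on $X^{\rm lo}$ hold, $U\in\mathcal G_A$, and
$$\|\beta^*-\beta_0\|_\infty\le\tau/2,\qquad|g_j|\le(\lambda+\xi_j)/2\quad\text{for all }j. \tag{A.5}$$

Integrating the tail bound of Lemma A.4 gives $E(g_j^21_\Omega)\le CE\|X_j\|^2\le Cm$. Consequently
$$F^2:=\sum_{j\in S\setminus A}(|g_j|+\xi_j)^2\quad\text{satisfies}\quad E(F^21_\Omega)\le\frac{C\lambda^2}{L}\,|A\triangle S| . \tag{A.6}$$

*Step 2: curvature.* Let
$$\mathcal B(v)=D(y-X(\beta^*+v),V)-D(y-X\beta^*,V)-g'v,$$
which is nonnegative by convexity. We claim that on $\Omega$,
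$$\mathcal B(v)\ge c_1m\|v\|^2\quad\text{if}\quad\|v\|\le1\ \text{ and }\ \sum_{j\notin A}(\lambda+\xi_j)|v_j|\le7\lambda\sqrt{p_0}\,\|v\| . \tag{A.7}$$

We use Maurey's random sparsification. Let $v$ be a unit vector in this cone, so that $\ell=\|v_{A^c}\|_1\le7\sqrt{p_0}$. Put $u_A=v_A$. Let $u_{A^c}$ be the average of $s$ independent vectors, each equal to $\ell\operatorname{sgn}(v_j)$ times the $j$th basis vector with probability $|v_j|/\ell$, for $j\notin A$. If $\ell=0$, take $u=v$. With expectation over this sampling only,
$$E\|u-v\|^2\le\frac{49p_0}s,\qquad E\|X^{\rm lo}(u-v)\|^2\le\frac{196K^2p_0m}s,$$
$$E\|X^{\rm hi}(u-v)\|_1\le2\sum_{j\notin A}|v_j|\,\|X_j^{\rm hi}\|_1\le7\lambda\sqrt{p_0}=7C_1m\sqrt{p_0L/m}.$$

The number of indices with $|x_i'(u-v)|>1/(4K)$ is at most
$$64K^2\|X^{\rm lo}(u-v)\|^2+8K\|X^{\rm hi}(u-v)\|_1 .$$
For small $c$, Markov's inequality yields a realization in which this number is at most $\alpha m/16$ and $\|u-v\|\le1/2$.

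This $u$ has at most $2s$ nonzero entries. Apply Lemma A.5(i) to $u/\|u\|$ and $\Delta_A$. Discard the exceptional indices just counted, and also the at most $\alpha m/200$ indices with $|x_i'u|>K\|u\|$. At least $\alpha m/8$ indices remain. They satisfy $V_i\ge\alpha/8$ and $1/(4K)\le|x_i'v|\le2K$. Their residuals are bounded by $M_0+2K$ along the segment from $\beta^*$ to $\beta^*+v$. Integrating Lemma A.3(iv) along this segment proves (A.7).

*Step 3: the inner iterations.* Work on $\Omega\cap\{F\le\lambda\sqrt{p_0}\}$. Suppose that $\mathcal E=B_k\triangle S$ has $|\mathcal E|\le p_0$, as it does for $k=0$. Let $v$ be any vector for which (3.1) is no larger at $\beta^*+v$ than at $\beta^*$. Treating $j\in A$, $j\in S\setminus A$ and $j\notin T$ separately and using (A.5), we obtain
$$\mathcal B(v)+\frac12\sum_{j\notin T}\xi_j|v_j|+\frac\lambda2\sum_{j\notin T\cup\mathcal E}|v_j|\le\sum_{j\in S\setminus A}(|g_j|+\xi_j)|v_j|+\lambda\sum_{j\in\mathcal E}|v_j|\le\big(F+\lambda\sqrt{|\mathcal E|}\big)\|v\| .$$
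The right side is at most $2\lambda\sqrt{p_0}\|v\|$. Since $|S\cup\mathcal E|\le2p_0$, it follows that
$$\sum_{j\notin A}(\lambda+\xi_j)|v_j|\le(4+1+\sqrt2)\,\lambda\sqrt{p_0}\,\|v\| .$$
So $v$ lies in the cone of (A.7). If $\|v\|\le1$, then for small $c$,
$$\|v\|\le\frac{F+\lambda\sqrt{|\mathcal E|}}{c_1m}<1. \tag{A.8}$$
If $\|v\|>1$, convexity shows that $v/\|v\|$ also does not increase (3.1), contradicting (A.8). Thus (A.8) holds for $v=\beta^{(k)}-\beta^*$.

By (A.5) and the signal condition, each $j\in B_{k+1}\triangle S$ has $|v_j|\ge\tau/2$. Taking $C_2\ge4C_1/c_1$, we get
$$|B_{k+1}\triangle S|\le\frac{4\|v\|^2}{\tau^2}\le\frac12\Big(|B_k\triangle S|+\frac{F^2}{\lambda^2}\Big)\le p_0 .$$
By induction, $|B_J\triangle S|\le2^{-J}p_0+F^2/\lambda^2\le\frac12+F^2/\lambda^2$. The left side is an integer, so
$$|B_J\triangle S|\le\min\{p_0,\ 2F^2/\lambda^2\}. \tag{A.9}$$

*Step 4: the outer iterations.* Let $\Omega_r$ be the event that $\Omega\cap\{F\le\lambda\sqrt{p_0}\}$ occurs in each of the first $r$ blocks. Let $N_r$ equal $|A\triangle S|$ after block $r$ on $\Omega_r$, and zero otherwise. Then $N_0=p_0$.

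By (A.6) and (A.9), $EN_r\le\varrho\,EN_{r-1}$ with $\varrho=C_3/L$. By (A.6) and Markov's inequality,
$$P(\Omega_{r-1}\setminus\Omega_r)\le C\exp(-L)+\varrho^r .$$
We may assume $\varrho\le\min(\frac12,L^{-1/2})$, since otherwise the asserted bound is trivial for large $C$. Then
$$P(\tilde S\ne S)\le CR\exp(-L)+2\varrho+p_0L^{-R/2}\le C/L,$$
where we used $R\le n/L$ and the lower bound on $R$.

Finally, $\hat\beta(\tilde S)=\hat\beta(S)$ with probability tending to one. By Lemma A.1, the full sample satisfies $(I_2)$ with $s=p_0$ with probability tending to one. Take $C_2\ge C_*$, so that (2.1) holds for this $s$. Theorems 2.1 and 2.2 then give the remaining assertions. ∎
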